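# Weak and strong universal consistency in static estimation from finite-valued stationary and ergodic time series: exact criteria and a separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

For stationary and ergodic time series with a finite alphabet, we consider estimating a bounded function of the distribution and the infinite past from a growing piece of that past. Necessary and sufficient conditions are given for the existence of weakly, and of strongly, universally consistent estimates. The two requirements turn out to be different. For binary time series, the conditional probabilities of the next value given the last $k$ values can be estimated uniformly in $k$, in probability, for all ergodic distributions. Every estimate that does so diverges almost surely for a generic ergodic distribution. Over an alphabet of four letters there is also a hypothesis that can be tested consistently in probability but not almost surely.

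AMS classification: Primary 62G05; secondary 62G20, 62M20, 37A50.

Key words and phrases: Baire category, dependent data, static forecasting, strong consistency, time series, weak consistency.

## 1 Introduction

Let $(Z_n)_{n\in\mathbb Z}$ be a stationary and ergodic time series with values in a finite set and with unknown distribution $P$. In a static estimation problem the present stays at time zero, while the data $Z_{-n}^{-1}=(Z_{-n},\dots,Z_{-1})$ reach further and further back. The goal is a bounded quantity $\Phi$ which depends on $P$ and on the infinite past. Estimates $g_n=g_n(Z_{-n}^{-1})$ are weakly universally consistent if

$$\mathbf E_P\|g_n-\Phi\|\to0\qquad(n\to\infty)\tag{1}$$

for **all** such $P$. They are strongly universally consistent if $g_n\to\Phi$ almost surely for all such $P$. We determine for which $\Phi$ each of these goals can be reached.

The basic example is the static forecasting problem of Cover (1975). For a binary time series put

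$$m_k=P\{Z_0=1\mid Z_{-k}^{-1}\},\qquad m_\infty=P\{Z_0=1\mid Z_{-\infty}^{-1}\}.$$

Ornstein (1978) found a strongly universally consistent estimate of $m_\infty$. Algoet (1992) and Morvai, Yakowitz and Györfi (1996) extended this to bounded real data. These schemes need enormous samples, so Morvai, Yakowitz and Algoet (1997) and Felber, Jones, Kohler and Walk (2011) asked only for weak consistency. The latter authors aggregate estimates of the finite-memory forecasts, and they conjecture that strong universal consistency is out of reach for easily computed estimates.

Behind this conjecture lies a more basic question. Is strong universal consistency more demanding at all? That is, does some static problem have a weak solution but no strong one?

The known negative results do not answer this. Györfi, Morvai and Yakowitz (1998) show that a particular estimate fails. Bailey (1976) and B. Ryabko (1988) treat dynamic forecasting, where the quantity to be estimated changes with $n$. For a real parameter of independent and identically distributed data the answer is no, because the median of weakly consistent estimates from disjoint blocks converges almost surely.

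Existence criteria for independent data were given by Le Cam and Schwartz (1960) and by Dembo and Peres (1994). For ergodic data, Nobel (2006) gave sufficient conditions for almost surely consistent tests, and D. Ryabko (2019, Chapter 5) treats tests whose errors are controlled uniformly on one or both hypotheses. Ornstein and Weiss (2007) and Gutman and Hochman (2008) study which isomorphism invariants can be estimated. We know of no earlier general criterion for ergodic data, and of no earlier separation of the two notions in a static problem.

For finite alphabets and bounded $\Phi$ we give an exact criterion for each notion. The criterion for weak consistency involves closed sets of stationary distributions, including the nonergodic ones. The criterion for strong consistency involves closed sets of sample paths or, for parameters, upper semicontinuous affine functions of the distribution.

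We then show that the two notions differ, already in static forecasting of binary time series. Each of $m_0,m_1,\dots,m_\infty$ has a strongly universally consistent estimate. The whole sequence, in the supremum norm, has a weakly universally consistent estimate but no strongly universally consistent one. The same holds for the single number $\sup_k m_k$. A second example separates the two notions for hypothesis tests.

Several ingredients come from elsewhere. The separation argument in Lemma 1 is modelled on the minimax approach to testing in Kraft (1955) and on the treatment of convex combinations of Baire-one functions in Odell and Rosenthal (1975). Theorem 2 a) adapts Lebesgue's description of the first Baire class. Lemma 2 is a relative of the subadditive ergodic theorem of Kingman (1968). Imitating one process by another over long stretches goes back to Bailey (1976). Lemma 3 combines the failure of maximal inequalities for two-parameter martingales (cf. Dubins and Pitman (1980)) with the coverings used in hat-guessing games (cf. Lenstra and Seroussi (2002)).

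Section 2 fixes the terminology, the theorems are stated in Section 3, and Section 4 proves them.

## 2 Definition of the targets and of the estimates

Let $\mathbb A$ be a finite set. Let $\Omega$ be the compact space of all pasts $\omega=(\dots,z_{-2},z_{-1})$ with entries in $\mathbb A$, and let $S:\Omega\to\Omega$ delete the last entry. Finite-valued side information is included by taking $Z_t=(Y_t,X_{t+1})$. We write

$$\operatorname{Av}_nf=\frac1n\sum_{t=0}^{n-1}f\circ S^t .$$

Let $\mathcal M$ be the compact convex set of all $S$-invariant distributions, with the weak topology, and let $\mathcal E$ be the set of ergodic ones. We identify each distribution with its two-sided stationary extension. Let $d_n(Q,Q')$ be the largest difference of probabilities over events determined by $n$ consecutive coordinates. Convergence in $\mathcal M$ means convergence in every $d_n$.

A distribution is *periodic* if it is uniform on the shifts of one periodic sequence. The periodic distributions are dense in $\mathcal M$, and $\mathcal E$ is a dense $G_\delta$ subset of $\mathcal M$ (Parthasarathy (1961)). A statement holds for *generic* $P$ if it holds on a dense $G_\delta$ subset of $\mathcal M$ contained in $\mathcal E$.

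Every $Q\in\mathcal M$ has an ergodic decomposition

$$Q=\int_{\mathcal E}P\,\pi_Q(dP).\tag{2}$$

The limiting relative frequencies of words define a Borel map $\omega\mapsto P_\omega\in\mathcal E$ such that $P_\omega=P$ holds $P$-a.s. for each $P\in\mathcal E$.

Let $V$ be a nonempty bounded closed convex subset of a separable Banach space. A *target* is a Borel function $\Phi:\Omega\to V$. Dependence on the unknown distribution enters through $P_\omega$. In particular, a *parameter*, i.e., a Borel function $\theta:\mathcal E\to V$, is identified with the target $\theta(P_\omega)$.

For $\mathbb A=\{0,1\}$ the forecasts from Section 1 are the targets

$$m_k(\omega)=P_\omega\{Z_0=1\mid Z_{-k}^{-1}=z_{-k}^{-1}\}\quad(k\ge0),\qquad m_\infty=\lim_{k\to\infty}m_k .$$

We set all of them equal to zero on the set where one of them is undefined. This set is null for every $Q\in\mathcal M$. The *forecast profile* and the *maximal forecast* are

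$$\mathbf m=(m_k)_{k\ge0},\qquad m^*=\sup_{k\ge0}m_k .$$

For $\mathbf m$ the set $V$ consists of the convergent sequences in $[0,1]$, with the supremum norm.

A function on $\Omega$ is *local* if it depends on finitely many coordinates. Local approximations of a target are always taken to be $V$-valued. By martingale convergence, every target can be approximated by them in $L_1(Q)$, for each $Q\in\mathcal M$.

An *estimate* is a sequence of $V$-valued functions $g_n$ of $Z_{-n}^{-1}$. Any sequence of local functions becomes an estimate if its terms are repeated sufficiently often. This does not affect convergence, and we use it without further comment. Since $V$ is bounded, (1) is equivalent to convergence in probability and to convergence in mean square.

## 3 Main results

Recall that a function is of Baire class one if it is a pointwise limit of continuous functions.

**Theorem 1.** *Let $\mathbb A$ be finite and let $\Phi$ be a target. The following statements are equivalent.*

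*(i) $\Phi$ has a weakly universally consistent estimate.*

*(ii) For every local $f$, the function $Q\mapsto\mathbf E_Q\|\Phi-f\|$ is of Baire class one on $\mathcal M$.*

*(iii) For every $\varepsilon>0$ there are closed sets $F_1,F_2,\ldots\subseteq\mathcal M$ which cover $\mathcal E$, and local functions $f_1,f_2,\dots$, such that*

$$\mathbf E_Q\|\Phi-f_i\|\le\varepsilon\qquad(Q\in F_i,\ i\in\mathbb N).$$

*(iv) For every $\varepsilon>0$ there is an estimate with $\limsup_{n\to\infty}\mathbf E_P\|g_n-\Phi\|\le\varepsilon$ for all $P\in\mathcal E$.*

The criterion for strong consistency holds for any class of ergodic distributions.

**Theorem 2.** *Let $\mathbb A$ be finite and let $\mathcal C\subseteq\mathcal E$.*

*a) A target $\Phi$ has an estimate which is strongly consistent for all $P\in\mathcal C$ if and only if the following holds. For every $\varepsilon>0$ there are closed sets $K_1,K_2,\ldots\subseteq\Omega$ and points $c_1,c_2,\ldots\in V$ such that, for all $P\in\mathcal C$,*

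$$P\Big(\bigcup_iK_i\Big)=1\qquad\text{and}\qquad\|\Phi-c_i\|\le\varepsilon\quad P\text{-a.s. on }K_i\quad(i\in\mathbb N).$$

*b) A parameter $\theta$ has an estimate which is strongly consistent for all $P\in\mathcal C$ if and only if the following holds. For every $\varepsilon>0$ there are upper semicontinuous affine functions $u_1,u_2,\ldots:\mathcal M\to[0,1]$ and points $c_1,c_2,\ldots\in V$ such that, for all $P\in\mathcal C$,*

$$\sup_iu_i(P)>0\qquad\text{and}\qquad\|\theta(P)-c_i\|\le\varepsilon\ \text{ whenever }u_i(P)>0 .$$

The next two theorems show that these criteria describe different classes of targets.

**Theorem 3.** *Let $\mathbb A=\{0,1\}$.*

*a) The forecast profile $\mathbf m$ and the maximal forecast $m^*$ have weakly universally consistent estimates.*

*b) Let $(g_n)$ be any estimate of $m^*$ which is weakly consistent for all periodic distributions. Then, for generic $P$,*

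$$\limsup_{n\to\infty}g_n=1\qquad P\text{-a.s.}$$

*For these $P$ the estimate almost surely fails to converge to $m^*$ on the event $\{Z_0=0\}$.*

*c) Every weakly universally consistent estimate of $\mathbf m$ diverges $P$-a.s. for generic $P$.*

*In particular, neither $m^*$ nor $\mathbf m$ has a strongly universally consistent estimate.*

**Theorem 4.** *Let $\mathbb A=\{0,1\}^2$. There is a parameter $\theta:\mathcal E\to\{0,1\}$ which has a weakly universally consistent estimate but no strongly universally consistent estimate.*

**Remarks.**

a) Theorem 1 gives a short proof of the known fact that $m_\infty$ has a weakly universally consistent estimate. By (2), $m_\infty=Q\{Z_0=1\mid Z_{-\infty}^{-1}\}$ holds $Q$-a.s. for every $Q\in\mathcal M$. So, for local $f$, the quantity $\mathbf E_Q(m_\infty-f)^2$ is the eventually increasing limit of

$$\mathbf E_Q\big(Q\{Z_0=1\mid Z_{-k}^{-1}\}-f\big)^2\qquad(k\to\infty),$$

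and these are continuous functions of $Q$. Hence the sets $\{Q:\mathbf E_Q(m_\infty-f)^2\le\varepsilon^2\}$ are closed. As $f$ runs through the local functions with rational values they cover $\mathcal M$, which verifies (iii).

b) Let $H_0,H_1$ be disjoint Borel subsets of $\mathcal E$. By Theorem 2 b), a test that almost surely makes only finitely many errors under both hypotheses exists exactly under the following condition. There are countably many upper semicontinuous affine functions $\mathcal M\to[0,1]$, each vanishing on $H_0$ or on $H_1$, which have no common zero in $H_0\cup H_1$. This is an analogue, for finite-valued ergodic data, of the criterion of Dembo and Peres (1994).

c) The distributions on which an estimate fails in Theorems 3 and 4 must depend on the estimate. Indeed, given any prior on $\mathcal E$, a subsequence of a weakly universally consistent estimate converges almost surely under the corresponding mixture.

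d) The criteria are proved for finite alphabets and bounded targets only. The estimate in Theorem 3 a) is obtained by a separation argument, and we claim nothing about its computational cost. Our results do not decide the conjecture of Felber et al. (2011), which concerns the cost of estimating $m_\infty$ itself.

## 4 Proofs

We first state three lemmas. Their proofs follow those of the theorems.

**Lemma 1.** *Let $\Phi$ be a target, let $F_1,\dots,F_n\subseteq\mathcal M$ be closed, and let $f_1,\dots,f_n$ be local. Assume $\mathbf E_Q\|\Phi-f_l\|\le\varepsilon_l$ for $Q\in F_l$ and $l\le n$. Then for every $\eta>0$ there is a local function $g$ with*

$$\mathbf E_Q\|g-f_l\|<\varepsilon_l+\eta\qquad(Q\in F_l,\ l\le n).$$

**Lemma 2.** *If $u:\mathcal M\to[0,1]$ is upper semicontinuous and affine, then the parameter $u|_{\mathcal E}$ has a strongly universally consistent estimate.*

Lemma 3 needs some notation. Let $\mathbb A=\{0,1\}$. Suppose that we are given integers $q\ge2$ and $k_1,\dots,k_r$, and distributions $R^\kappa\in\mathcal M$ indexed by *keys* $\kappa=(\kappa_1,\dots,\kappa_r)$ from a product of $r$ finite sets. Write $\mathbf E_\kappa$ for the average over all keys.

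Let $R_i^\kappa$ be the average of $R^\kappa$ over $\kappa_1,\dots,\kappa_i$. Thus $R_0^\kappa=R^\kappa$, and $R_r=R_r^\kappa$ does not depend on the key. Let $A_i^\kappa$ be the union of the events $\{Z_{-k_i}^{-1}=v\}$ over all words $v$ with

$$R_i^\kappa\{Z_{-k_i}^{-1}=v\}>0\qquad\text{and}\qquad R_i^\kappa\{Z_0=1\mid Z_{-k_i}^{-1}=v\}\ge1-\frac1q .\tag{3}$$

Both $R_i^\kappa$ and $A_i^\kappa$ depend on the key only through $\kappa_{i+1},\dots,\kappa_r$.

**Lemma 3.** *Let $P_0$ be a periodic distribution, let $q\ge2$ and let $0<\delta<1$. There are $r$, $k_1,\dots,k_r$ and a family $(R^\kappa)$ as above such that*

$$d_n(R_r,P_0)\le3n\delta\quad(n\in\mathbb N)\tag{4}$$

*and*

$$\mathbf E_\kappa\,R^\kappa\big(A_1^\kappa\cup\dots\cup A_r^\kappa\big)\ge1-4\delta .\tag{5}$$

### 4.1 Proof of Theorem 1

*(i) implies (ii).* By (2) and dominated convergence, $\mathbf E_Q\|g_n-\Phi\|\to0$ for every $Q\in\mathcal M$. Hence $\mathbf E_Q\|\Phi-f\|$ is the limit of the continuous functions $Q\mapsto\mathbf E_Q\|g_n-f\|$.

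*(ii) implies (iii).* Let $f$ run through the countably many local functions with values in a fixed countable dense subset of $V$. The sets $\{Q:\mathbf E_Q\|\Phi-f\|<\varepsilon\}$ cover $\mathcal M$. By (ii), each of them is a countable union of closed sets.

*(iii) implies (i).* Apply (iii) with $\varepsilon=1,\frac12,\frac13,\dots$, and list all resulting triples as $(F_l,f_l,\varepsilon_l)$, $l\in\mathbb N$. Let $g_n$ be the function given by Lemma 1 for the first $n$ triples and $\eta=1/n$. If $P\in F_l$ and $n\ge l$, then

$$\mathbf E_P\|g_n-\Phi\|\le\mathbf E_P\|g_n-f_l\|+\mathbf E_P\|f_l-\Phi\|\le2\varepsilon_l+\frac1n .$$

Every $P\in\mathcal E$ lies in sets $F_l$ with arbitrarily small $\varepsilon_l$, so (1) follows.

Clearly (i) implies (iv). It remains to show that *(iv) implies (iii)*. By (2) and Fatou's lemma, the estimate in (iv) satisfies

$$\limsup_{n\to\infty}\mathbf E_Q\|g_n-\Phi\|\le\varepsilon\qquad\text{for all }Q\in\mathcal M .$$

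Therefore the closed sets

$$F_N=\{Q\in\mathcal M:\ \mathbf E_Q\|g_n-g_N\|\le3\varepsilon\text{ for all }n\ge N\}$$

cover $\mathcal M$. For $Q\in F_N$, letting $n\to\infty$ in the triangle inequality gives $\mathbf E_Q\|\Phi-g_N\|\le4\varepsilon$. As $\varepsilon$ is arbitrary, (iii) holds. □

### 4.2 Proof of Theorem 2

a) If $(g_n)$ is strongly consistent on $\mathcal C$, take the closed sets

$$\{\omega:\|g_n(\omega)-c\|\le\varepsilon\text{ for all }n\ge N\},$$

where $N\in\mathbb N$ and $c$ runs through a countable dense subset of $V$. They have the required properties.

Conversely, let $K_i^j$ and $c_i^j$ belong to $\varepsilon=2^{-j}$. Put $g_n^j=c_i^j$, where $i$ is the least index such that some point of $K_i^j$ ends with the observed word $Z_{-n}^{-1}$. If there is no such index, take $i=1$.

Since the sets are closed, this index eventually equals the least $i$ with $\omega\in K_i^j$, provided one exists. So for $P\in\mathcal C$, almost surely, for every $j$ we have

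$$\|g_n^j-\Phi\|\le2^{-j}\qquad\text{for all large }n .\tag{10}$$

Let $J_n$ be the largest $J\le n$ such that $\|g_n^j-g_n^l\|\le2^{-j}+2^{-l}$ for all $j,l\le J$. By (10), $J_n\to\infty$ almost surely. For each fixed $j$ we therefore have eventually

$$\|g_n^{J_n}-\Phi\|\le\|g_n^{J_n}-g_n^j\|+\|g_n^j-\Phi\|\le3\cdot2^{-j}.$$

Thus $(g_n^{J_n})$ is strongly consistent on $\mathcal C$.

b) If a strongly consistent estimate exists, take $K_i$ and $c_i$ from a) and put $u_i(Q)=Q(K_i)$. These functions are affine, and they are upper semicontinuous because $K_i$ is closed. The two required properties follow from those in a).

Conversely, let $u_i$ and $c_i$ be given. By Lemma 2 there are estimates $u_{i,n}$ with $u_{i,n}\to u_i(P)$ $P$-a.s. for all $P\in\mathcal E$. Consider the countably many closed sets

$$K_{i,l,N}=\{\omega:u_{i,n}(\omega)\ge1/l\text{ for all }n\ge N\}.$$

Let $P\in\mathcal C$. Their union has probability one, because some $u_i(P)$ is positive. If $P(K_{i,l,N})>0$, then $u_i(P)\ge1/l$, and hence $\|\theta(P)-c_i\|\le\varepsilon$. So the condition in a) is satisfied. □

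### 4.3 Proof of Theorem 3

*In the first step of the proof* we show a) by checking condition (iv) of Theorem 1.

For $k\in\mathbb N_0\cup\{\infty\}$ let $\hat m_{k,n}$ be a weakly universally consistent estimate of $m_k$ with values in $[0,1]$. For finite $k$ we use empirical conditional frequencies, and for $k=\infty$ we use Remark a). Put $\hat b_{k,n}=\operatorname{Av}_n(\hat m_{k,n}^2)$ and let $P\in\mathcal E$. By stationarity,

$$\mathbf E_P\big|\hat b_{k,n}-\operatorname{Av}_n(m_k^2)\big|\le2\,\mathbf E_P|\hat m_{k,n}-m_k|\to0 .$$

By the ergodic theorem, $\hat b_{k,n}$ therefore converges in probability to $b_k=\mathbf E_Pm_k^2$. Since $(m_k)$ is a bounded martingale under $P$,

$$\Delta_k:=b_\infty-b_k=\mathbf E_P(m_\infty-m_k)^2\downarrow0\qquad(k\to\infty).$$

Fix $\varepsilon>0$. Let $\hat k_n$ be the least $k\le n$ with $\hat b_{\infty,n}-\hat b_{k,n}\le\varepsilon^2$, and let $\hat k_n=n$ if there is none. Define

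$$g_n=\big(\hat m_{\min\{k,\hat k_n\},\,n}\big)_{k\ge0}.$$

Let $k'$ be the least $k$ with $\Delta_k\le2\varepsilon^2$, and let $k''$ be the least $k$ with $\Delta_k\le\varepsilon^2/2$. With probability tending to one we have $k'\le\hat k_n\le k''$, and in this case

$$\|g_n-\mathbf m\|\le\max_{k\le k''}|\hat m_{k,n}-m_k|+2\sup_{k\ge k'}|m_k-m_{k'}| .$$

By Doob's inequality the supremum has $L_2$ norm at most $2\sqrt{\Delta_{k'}}$. Consequently

$$\limsup_{n\to\infty}\mathbf E_P\|g_n-\mathbf m\|\le4\sqrt2\,\varepsilon\qquad(P\in\mathcal E).$$

Theorem 1 now yields a weakly universally consistent estimate of $\mathbf m$. The supremum of its entries is a weakly universally consistent estimate of $m^*$.

*In the second step of the proof* let $(g_n)$ be as in b). For $N\in\mathbb N$ and $q\ge2$ put

$$G_{N,q}=\Big\{Q\in\mathcal M:\ Q\big\{g_n>1-\tfrac2q\text{ for some }n\ge N\big\}>1-\tfrac1q\Big\}.$$

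This set is open, because the event in it is open in $\Omega$. We show that it is dense.

Let $P_0$ be periodic, let $n^*\in\mathbb N$, and let $0<\delta<1/(5q)$. Take the family from Lemma 3 and put

$$n_0=\max\{N,n^*,k_1+1,\dots,k_r+1\}.$$

There are only finitely many triples $(i,\kappa,v)$ satisfying (3). So we can choose $0<\eta<\delta/r$ such that, for all these triples and all $Q\in\mathcal M$ with $d_{n_0}(Q,R_i^\kappa)\le r\eta$,

$$Q\{Z_{-k_i}^{-1}=v\}>0\qquad\text{and}\qquad Q\{Z_0=1\mid Z_{-k_i}^{-1}=v\}>1-\frac2q .\tag{11}$$

Put $Q_0^\kappa=R^\kappa$. For $i=1,\dots,r$ we construct sample sizes $n_i\ge n_{i-1}$ and periodic distributions $Q_i^\kappa$ which depend only on $\kappa_{i+1},\dots,\kappa_r$.

Let $\bar Q_i^\kappa$ be the average of $Q_{i-1}^\kappa$ over $\kappa_i$. Since the periodic distributions are dense, we can choose a periodic $Q_i^\kappa$ with

$$d_{n_{i-1}}(Q_i^\kappa,\bar Q_i^\kappa)\le\eta .\tag{12}$$

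By induction, $d_{n_0}(Q_i^\kappa,R_i^\kappa)\le i\eta$. Hence (11) shows that

$$m^*\ge m_{k_i}>1-\frac2q\qquad Q_i^\kappa\text{-a.s. on }A_i^\kappa .$$

For fixed $i$ there are finitely many distributions $Q_i^\kappa$. Each has finite support, so $g_n\to m^*$ at every point of that support. Thus there is an $n_i\ge n_{i-1}$ such that, with $W_i=\{g_{n_i}>1-2/q\}$,

$$Q_i^\kappa(A_i^\kappa\setminus W_i)=0\qquad\text{for all }\kappa .\tag{13}$$

This completes the construction.

For $0\le i\le r$ define

$$H_i^\kappa=W_1\cup\dots\cup W_i\cup A_{i+1}^\kappa\cup\dots\cup A_r^\kappa,\qquad\alpha_i=\mathbf E_\kappa\,Q_i^\kappa(H_i^\kappa).$$

By (5), $\alpha_0\ge1-4\delta$. The event $H_{i-1}^\kappa$ is determined by the last $n_{i-1}$ coordinates, and it does not depend on $\kappa_1,\dots,\kappa_i$. Averaging over $\kappa_i$ first, and then using (12) and (13), we get

$$\alpha_{i-1}=\mathbf E_\kappa\,\bar Q_i^\kappa(H_{i-1}^\kappa)\le\mathbf E_\kappa\,Q_i^\kappa(H_{i-1}^\kappa)+\eta\le\alpha_i+\eta .$$

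The distribution $Q_r=Q_r^\kappa$ does not depend on the key, and

$$Q_r(W_1\cup\dots\cup W_r)=\alpha_r\ge1-5\delta>1-\frac1q .$$

So $Q_r\in G_{N,q}$. By (4), $d_{n^*}(Q_r,P_0)\le(3n^*+1)\delta$. As $\delta$, $n^*$ and $P_0$ are arbitrary, $G_{N,q}$ is dense.

*In the third step of the proof* we deduce b) and c). By Baire's theorem, a generic $P$ lies in all the sets $G_{N,q}$. For such $P$,

$$P\Big\{\limsup_{n\to\infty}g_n\ge1-\frac2q\Big\}\ge1-\frac1q\qquad\text{for all }q\ge2 ,$$

and hence $\limsup_n g_n=1$ almost surely.

On the other hand, $P\{Z_0=0,\ m_k=1\}=0$ for every $k\in\mathbb N_0\cup\{\infty\}$. Since $m_k\to m_\infty$, this gives $m^*<1$ almost surely on $\{Z_0=0\}$. This proves b).

Now let $(g_n)$ be a weakly universally consistent estimate of $\mathbf m$. Apply b) to the supremum of its entries. For generic $P$ we find that $g_n$ almost surely fails to converge to $\mathbf m$ on $\{Z_0=0\}$. Exchanging the letters $0$ and $1$ gives the same conclusion on $\{Z_0=1\}$. A subsequence of $(g_n)$ converges to $\mathbf m$ almost surely, so the full sequence almost surely has no limit. This proves c). □

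### 4.4 Proof of Theorem 4

Write $Z_t=(X_t,Y_t)$. The first component will serve as a clock, and the second will carry infinitely many square waves.

*In the first step of the proof* we define $\theta$. For a 2-adic integer $\xi$ and $j\ge1$ let

$$I_j(\xi)=\{t\in\mathbb Z:\ t+\xi\equiv2^{j-1}\bmod2^j\}.$$

These progressions are disjoint. They cover $\mathbb Z$ if $\xi\notin\mathbb Z$.

Consider the two-sided sequences $(x,y)$ which have the following two properties for some $\xi\notin\mathbb Z$ and all $j$:

- On $I_j(\xi)$ we have $x_t=j\bmod2$.
- The restriction of $y$ to $I_j(\xi)$, called *track $j$*, is a shift of the periodic sequence made of $s_j$ ones followed by $js_j$ zeros, for some $s_j\in\mathbb N$.

Let $\Sigma$ be the closure of this set. It is shift invariant. By compactness, each of its points has the same description, with two additional possibilities. First, $\xi$ may lie in $\mathbb Z$, in which case the position $-\xi$ belongs to no track. Second, a track may change its value at most once, in which case we put $s_j=\infty$.

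On $\Sigma$, any $2^{j+1}$ consecutive values of $x$ determine $I_1,\dots,I_j$. To see this, suppose $I_1,\dots,I_{j-1}$ are known. The remaining positions alternate between $I_j$ and its complement. Among any four consecutive ones there is a position with $x_t\neq j\bmod2$, and such a position is not in $I_j$.

Hence the last entry $U_j$ of track $j$ before time zero agrees on $\Sigma$ with a local function. So does the indicator of $\{s_j\le n\}$. Indeed, this event occurs exactly when the last $2(j+1)n$ entries of track $j$ contain a run of between $1$ and $n$ ones with a zero on each side.

Let $P\in\mathcal E$ with $P(\Sigma)=1$. The numbers $s_j$ are shift invariant and therefore almost surely constant. If $s_j<\infty$, the ergodic theorem gives $P\{U_j=1\}=1/(j+1)$. If $s_j=\infty$, stationarity rules out a single change of value. In that case track $j$ is almost surely constant, and its value is nonrandom by ergodicity.

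Put $\theta(P)=1$ if $P(\Sigma)=1$, some $s_j$ is infinite, and the first such track consists of ones. For all other $P\in\mathcal E$ put $\theta(P)=0$.

*In the second step of the proof* we give a weakly universally consistent estimate. Choose $\ell_n\ge n$ so large that, on $\Sigma$, the last $\ell_n$ observations determine $U_j$ and the event $\{s_j\le n\}$ for all $j\le n$. Let $j_n$ be the least $j\le n$ with $s_j>n$. Put $g_n=U_{j_n}$ if the last $\ell_n$ observations form a word occurring in $\Sigma$ and $j_n$ exists. Otherwise put $g_n=0$.

If $P(\Sigma)<1$, some word not occurring in $\Sigma$ almost surely appears in the past, so $g_n=0$ eventually.

If $P(\Sigma)=1$, then $j_n$ is nonrandom. If some $s_j$ is infinite, $j_n$ eventually equals the first such index, and then $g_n=\theta(P)$ almost surely. If all $s_j$ are finite, then $j_n\to\infty$ along those $n$ for which it exists, and for these $n$

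$$P\{g_n=1\}=\frac1{j_n+1}\to0 .$$

So $g_n\to\theta(P)$ in probability in every case. In particular $\theta(P)=\lim_n\mathbf E_Pg_n$, so $\theta$ is a Borel function.

*In the third step of the proof* we show that no weakly universally consistent estimate $(g_n)$ of $\theta$ is strongly universally consistent.

For $s\in(\mathbb N\cup\{\infty\})^{\mathbb N}$ define $Q^s\in\mathcal M$ as follows. Let $\xi$ have the Haar distribution, and let the tracks be independent of $\xi$ and of each other. If $s_j<\infty$, track $j$ has a uniformly distributed phase. If $s_j=\infty$, track $j$ is constant, with value $1$ with probability $1/(j+1)$.

Then $Q^s(\Sigma)=1$, and the $U_j$ are independent with $Q^s\{U_j=1\}=1/(j+1)$. The map $s\mapsto Q^s$ is continuous in the product topology. This holds because the law of each track is continuous in $s_j$, and a window of length $n$ meets a track of index larger than $J$ with probability at most $n2^{-J}$.

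Suppose that finite $s_1,\dots,s_{j-1}$ have been chosen, and let $s'=(s_1,\dots,s_{j-1},\infty,\infty,\dots)$. Under $Q^{s'}$ we have $\theta(P_\omega)=U_j$ almost surely. By weak consistency and (2) there is an $n_j\ge j$ with

$$Q^{s'}\big\{|g_{n_j}-U_j|>\tfrac13\big\}<2^{-j}.\tag{14}$$

By continuity there is a $t_j\in\mathbb N$ such that (14) remains true when the infinite entries of $s'$ are replaced by any numbers that are at least $t_j$. Put $s_j=\max\{t_1,\dots,t_j\}$.

For the resulting sequence $s$, the distribution $Q^s$ satisfies (14) for every $j$. By the two Borel–Cantelli lemmas, $Q^s$-almost surely $|g_{n_j}-U_j|\le1/3$ eventually and $U_j=1$ infinitely often. By (2) there is therefore an ergodic $P$ with $P(\Sigma)=1$, with all $s_j$ finite, and with

$$\limsup_{n\to\infty}g_n\ge\frac23\qquad P\text{-a.s.}$$

But $\theta(P)=0$. □

### 4.5 Proof of Lemma 1

We may assume that the compact space $\mathcal T=\{(l,Q):l\le n,\ Q\in F_l\}$ is nonempty. For local $g$ define $h_g\in C(\mathcal T)$ by

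$$h_g(l,Q)=\mathbf E_Q\|g-f_l\|-\varepsilon_l .$$

The map $g\mapsto h_g$ is pointwise convex, so the set

$$\mathcal H=\{h\in C(\mathcal T):h\ge h_g\text{ for some local }g\}$$

is convex.

If the lemma were false, $\mathcal H$ would be disjoint from the open convex set $\mathcal U=\{h:\max h<\eta\}$. The Hahn–Banach theorem would then give a nonzero signed measure $\nu$ on $\mathcal T$ with

$$\inf_{h\in\mathcal H}\int h\,d\nu\ge\sup_{h\in\mathcal U}\int h\,d\nu .$$

Since the right-hand side is finite, $\nu$ is nonnegative, and we may normalize it to a probability measure. The right-hand side then equals $\eta$. Thus $\int h_g\,d\nu\ge\eta$ for all local $g$.

Let $\bar Q=\int Q\,d\nu(l,Q)$. By the triangle inequality and the assumption,

$$\int h_g\,d\nu\le\mathbf E_{\bar Q}\|g-\Phi\|+\int\big(\mathbf E_Q\|\Phi-f_l\|-\varepsilon_l\big)\,d\nu(l,Q)\le\mathbf E_{\bar Q}\|g-\Phi\| .$$

The last expression is smaller than $\eta$ for a suitable local $g$. This is a contradiction. □

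### 4.6 Proof of Lemma 2

We use two facts from convexity theory (Alfsen (1971), Corollaries I.1.4 and I.1.5).

- A real upper semicontinuous affine function on a compact convex set is the pointwise limit of a decreasing net of continuous affine functions. In the metrizable case the Lindelöf property allows a sequence to be used.
- Continuous affine functions are uniform limits of continuous linear functionals plus constants. On $\mathcal M$ they are therefore uniform limits of functions $Q\mapsto\mathbf E_Qf$ with $f$ real-valued and local.

So let $a_j\downarrow u$ be continuous and affine. Choose local $f_j$ with

$$\sup_{Q\in\mathcal M}\big|\mathbf E_Qf_j-a_j(Q)-2^{-j}\big|<2^{-j-3}.$$

Then $\mathbf E_Qf_j$ decreases strictly to $u(Q)$ for every $Q\in\mathcal M$.

If $f$ is local and $\mathbf E_Qf>0$ for all $Q\in\mathcal M$, then $\operatorname{Av}_Nf>0$ everywhere on $\Omega$ for large $N$. Otherwise a weak limit point of empirical distributions would be a $Q\in\mathcal M$ with $\mathbf E_Qf\le0$.

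Using this, define $h_1=f_1$ and

$$h_{j+1}=h_j-\operatorname{Av}_{N_j}(h_j-f_{j+1}),$$

where $N_j$ is so large that the subtracted function is positive. By induction $\mathbf E_Qh_j=\mathbf E_Qf_j$ for all $Q\in\mathcal M$, so such an $N_j$ exists at each step.

The local functions $h_j$ decrease pointwise to a function $h$. By monotone convergence, $h$ is $P$-integrable with $\mathbf E_Ph=u(P)$ for every $P\in\mathcal E$. For $n\ge j$ we have

$$\operatorname{Av}_nh\le\operatorname{Av}_nh_n\le\operatorname{Av}_nh_j .$$

Apply the ergodic theorem to the two outer terms and then let $j\to\infty$. This shows that the local functions $\operatorname{Av}_nh_n$ converge to $u(P)$ $P$-a.s. Truncating them to $[0,1]$ gives the required estimate. □

### 4.7 Proof of Lemma 3

We change a periodic sequence at the rare times when a vector of $r$ hidden digits falls into a small set $B$. Under $R_i^\kappa$, a context of length $k_i$ will reveal all digits except the $i$-th. The set $B$ is chosen so that, for most vectors, hiding one suitable digit makes membership in $B$ look very likely.

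*In the first step of the proof* we choose $B\subseteq\{1,\dots,q\}^r$. Call a point $e$ *covered in direction $i$* if all $q-1$ points that differ from $e$ exactly in coordinate $i$ belong to $B$.

Put each point into $B$ independently with probability $\delta/2$. A given point is then covered in no direction with probability $(1-(\delta/2)^{q-1})^r$, which is less than $\delta/2$ for large $r$. Taking expectations, we can fix $r$ and $B$ such that the uniform distribution $\lambda$ satisfies

$$\lambda(B)+\lambda\{e:\ e\text{ is covered in no direction}\}<\delta .\tag{15}$$

*In the second step of the proof* we define the distributions $R^\kappa$. Let $P_0$ be generated by the sequence $(w_t)$ with period $p$. Fix an integer $a\ge\max\{2,1/\delta\}$, and let $L$ be a large multiple of $ap$. Put

$$p_j=L^{2j},\qquad k_j=p_j-1\quad(1\le j\le r),\qquad T=Lp_r,\qquad\ell=\lceil\log_2(p_rq^r)\rceil .$$

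Since $\ell=O(\log L)$, we may assume

$$L\ge4a+2\ell,\qquad\frac{2a+\ell}{L}\le\delta,\qquad\frac{2r}{L}\le\delta .\tag{16}$$

The component $\kappa_j$ of a key is a $p_j$-periodic function $\mathbb Z\to\{1,\dots,q\}$. Put

$$e^\kappa(t)=(\kappa_1(t),\dots,\kappa_r(t)).$$

Write $t=Lb+u$ with $0\le u<L$, and say that $t$ lies in block $b$. Define a binary sequence $z^\kappa$ by the following rules, applied in order.

1. If $1\le u\le2a-1$, then $z_t^\kappa=1$.
2. At all other positions with $a\mid u$, put $z_t^\kappa=0$.
3. The first $\ell$ remaining positions of block $b$ form its *header*. They carry the vector $(b\bmod p_r,\ \kappa_1(b),\dots,\kappa_r(b))$ in a fixed injective binary code.
4. The remaining positions are *free*. At a free position put $z_t^\kappa=1$ if $e^\kappa(t)\in B$, and $z_t^\kappa=w_t$ otherwise.

The sequence $z^\kappa$ has period $T$. Let $\kappa$ be uniformly distributed on the keys, and let $\tau$ be independent of $\kappa$ and uniform on $\{0,\dots,T-1\}$. Put $Z_s=z^\kappa_{\tau+s}$, and let $R^\kappa$ be the conditional law of $(Z_s)$ given $\kappa$. Then $R_i^\kappa$ is its conditional law given $\kappa_{i+1},\dots,\kappa_r$.

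By (16), the fraction of positions that are not free is at most $1/a+(2a+\ell)/L\le2\delta$. For each fixed $t$ the vector $e^\kappa(t)$ has law $\lambda$. By (15), $Z_s\ne w_{\tau+s}$ therefore has probability at most $3\delta$. The sequence $(w_{\tau+s})_s$ has law $P_0$, so (4) follows.

*In the third step of the proof* we exclude a few exceptional times. Call $t$ *good* if it is free and, for each $i$, no block $b'$ meeting $[t-k_i,t-1]$ satisfies $b'\equiv t\bmod p_i$.

Write $\tau=Lb+u$. The blocks in question have the form $b'=b-s$ with $0\le s\le p_i/L$. The congruence then reads

$$(L-1)b\equiv-u-s\bmod p_i .$$

Given $u$, the number $b$ is uniform modulo $p_i$, and $L-1$ is coprime to $p_i$. So the congruence holds for some admissible $s$ with probability at most $(p_i/L+1)/p_i\le2/L$. Summing over $i$ and using (16), we see that $\tau$ is good with probability at least $1-3\delta$.

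Together with (15), this shows that with probability at least $1-4\delta$,

$$\tau\text{ is good and }e^\kappa(\tau)\text{ is covered in some direction }i .\tag{17}$$

*In the fourth and last step of the proof* we show that (17) implies the event $A_i^\kappa$. This will prove (5).

Fix an outcome satisfying (17), and let $v$ be its word $Z_{-k_i}^{-1}$. This word has positive probability under $R_i^\kappa$. Condition on $\kappa_{i+1},\dots,\kappa_r$ and on $Z_{-k_i}^{-1}=v$.

By rules 1 and 2, the word $0\,1^{2a-1}\,0$ occurs in every sequence $z^\kappa$ exactly at the beginnings of the blocks. Since $k_i\ge2L$, the word $v$ contains a complete block. Its location and its header determine $\tau$.

If $i\ge2$, then $v$ contains at least $Lp_{i-1}-3\ge p_{i-1}$ consecutive complete blocks. Their headers determine $\kappa_1,\dots,\kappa_{i-1}$ completely. Thus the conditioning fixes $\tau$ and every component of the key except $\kappa_i$.

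With these fixed, the word $Z_{-k_i}^{-1}$ does not depend on the value of $\kappa_i$ on the residue class of $\tau$ modulo $p_i$. For the free positions this holds because $k_i<p_i$. For the headers it holds because $\tau$ is good. Consequently $\kappa_i(\tau)$ is conditionally uniform on $\{1,\dots,q\}$.

The fixed vector is covered in direction $i$, so at least $q-1$ values of $\kappa_i(\tau)$ give $e^\kappa(\tau)\in B$. Since $\tau$ is free, each of these values gives $Z_0=1$. Therefore

$$R_i^\kappa\{Z_0=1\mid Z_{-k_i}^{-1}=v\}\ge1-\frac1q ,$$

and $v$ satisfies (3). □

## References

[1] Alfsen, E. M. (1971). *Compact Convex Sets and Boundary Integrals.* Springer, Berlin.

[2] Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Ann. Probab.* **20**, pp. 901–941.

[3] Bailey, D. H. (1976). Sequential schemes for classifying and predicting ergodic processes. PhD thesis, Stanford University.

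[4] Cover, T. (1975). Open problems in information theory. *IEEE Joint Workshop on Information Theory*, pp. 35–36.

[5] Dembo, A., and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22**, pp. 106–117.

[6] Dubins, L. E., and Pitman, J. (1980). A divergent, two-parameter, bounded martingale. *Proc. Amer. Math. Soc.* **78**, pp. 414–416.

[7] Felber, T., Jones, D., Kohler, M., and Walk, H. (2011). Weakly universally consistent static forecasting of stationary and ergodic time series via local averaging and least squares estimates. Preprint, September 6, 2011.

[8] Gutman, Y., and Hochman, M. (2008). On processes which cannot be distinguished by finite observation. *Israel J. Math.* **164**, pp. 265–284.

[9] Györfi, L., Morvai, G., and Yakowitz, S. (1998). Limits to consistent on-line forecasting for ergodic time series. *IEEE Trans. Inform. Theory* **44**, pp. 886–892.

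[10] Kingman, J. F. C. (1968). The ergodic theory of subadditive stochastic processes. *J. Roy. Statist. Soc. Ser. B* **30**, pp. 499–510.

[11] Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* **2**, pp. 125–141.

[12] Le Cam, L., and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* **31**, pp. 140–150.

[13] Lenstra, H. W., and Seroussi, G. (2002). On hats and other covers. *Proc. IEEE International Symposium on Information Theory*, p. 342.

[14] Morvai, G., Yakowitz, S., and Algoet, P. (1997). Weakly convergent nonparametric forecasting of stationary time series. *IEEE Trans. Inform. Theory* **43**, pp. 483–498.

[15] Morvai, G., Yakowitz, S., and Györfi, L. (1996). Nonparametric inference for ergodic, stationary time series. *Ann. Statist.* **24**, pp. 370–379.

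[16] Nobel, A. B. (2006). Hypothesis testing for families of ergodic processes. *Bernoulli* **12**, pp. 251–269.

[17] Odell, E., and Rosenthal, H. P. (1975). A double-dual characterization of separable Banach spaces containing $\ell^1$. *Israel J. Math.* **20**, pp. 375–384.

[18] Ornstein, D. (1978). Guessing the next output of a stationary process. *Israel J. Math.* **30**, pp. 292–296.

[19] Ornstein, D., and Weiss, B. (2007). Entropy is the only finitely observable invariant. *J. Mod. Dyn.* **1**, pp. 93–105.

[20] Parthasarathy, K. R. (1961). On the category of ergodic measures. *Illinois J. Math.* **5**, pp. 648–656.

[21] Ryabko, B. Y. (1988). Prediction of random sequences and universal coding. *Problems Inform. Transmission* **24**, pp. 87–96.

[22] Ryabko, D. (2019). *Asymptotic Nonparametric Statistical Analysis of Stationary Time Series.* Springer, Cham. arXiv:1904.00173.
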